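\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}
\title{How Much Must an Erasure Decoder Know About the Channel?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random codes can be decoded with the optimum error exponent without any knowledge of the discrete memoryless channel (DMC), but this fails once the decoder has an erasure option. We ask how much knowledge is then needed, for the uniform i.i.d.\ ensemble. For a DMC with positive transition probabilities and $L$ output letters, Forney's two exponents are attained by a decoder that depends on the channel only through $L+1$ real numbers, however large the input alphabet is. To come within $\epsilon$ of both exponents on every DMC, $(L/2+1)\log_2(1/\epsilon)+O(1)$ bits about the channel suffice. That many bits are also necessary if there are at least four inputs and three outputs, the threshold is positive, and the rate is positive and below an explicit limit. Under the same conditions, adapting the threshold to the channel, within a compact interval of positive values, saves at most $\log_2(1/\epsilon)+O(1)$ bits. For smaller alphabets, the coefficient of $\log_2(1/\epsilon)$ lies between $L/2-1$ and $L/2+1$. The binary symmetric channel is worked out as an example.
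\end{abstract}

\section{Introduction}

In an ARQ or a rateless system, the receiver must find the most plausible message, and it must also judge whether that message is reliable enough to be released. The first task requires no knowledge of the channel: the maximum mutual information (MMI) decoder \cite{CK} has the random coding exponent of maximum likelihood decoding on every discrete memoryless channel (DMC). The optimum rule for the second task is Forney's erasure decoder \cite{Forney}. It uses the entire transition matrix, together with a threshold $T$ that trades erasures against undetected errors.

Merhav and Feder \cite{MF} studied what can be retained if the matrix is unknown. They constructed a universal erasure decoder that secures a fraction $\xi$ of Forney's exponent throughout a class of channels, and they conjectured that a loss is unavoidable. They also suggested letting $T$ depend on the channel. Huleihel, Weinberger and Merhav \cite{HWM} found the best fraction for fixed composition codes, and gave examples where it is less than one. Other universal erasure decoders are due to Csisz\'ar and K\"orner \cite{CK}, to Moulin \cite{Moulin}, and recently to Elkayam and Feder \cite{EF}. Moulin showed that for symmetric channels and small erasure exponents, the rule of \cite{CK} does reach Forney's trade--off. For a known channel, Weinberger and Merhav \cite{WM} analyzed simplified rules, including one that compares the likelihood with a function of the output type.

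For general channels, then, full knowledge is enough and no knowledge is not. The question of this paper is what lies in between: {\it how many bits about the channel must the receiver be given in order to lose at most $\epsilon$ in Forney's exponents?} Equivalently, how many erasure decoders must be prepared in advance, so that every channel is served almost optimally by one of them? A question of this kind was posed by Merhav \cite{Merhav97} for reliable communication with ordinary decoding, where the class of DMC's needs no bits at all. We are not aware of an earlier treatment of the erasure case.

We work with the ensemble of \cite{MF}, where all code symbols are independent and uniform. With $K$ inputs and $L$ outputs, a description of the matrix costs on the order of $K(L-1)\log(1/\epsilon)$ bits. It turns out that most of this description is useless. For a channel with positive entries, Forney's exponents are attained exactly by a rule of the Csisz\'ar--K\"orner type whose threshold is an additive function of the output vector. This rule has $L+1$ parameters. A related construction gives $O(\epsilon^{-(L/2+1)})$ decoders that serve all DMC's, at all positive thresholds, within $\epsilon$.

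Our main result is that this order is the best possible, among decoders of arbitrary structure, whenever $K\ge4$, $L\ge3$, $T>0$, and the rate satisfies $0<R<\ln(K/\lceil K/L\rceil)$. The answer in these cases is therefore
\[
\left(\frac L2+1\right)\log_2\frac1\epsilon+O(1)\quad\mbox{bits},
\]
with a coefficient that does not involve $K$. Under the same conditions, at least $(L/2)\log_2(1/\epsilon)-O(1)$ bits are needed even if each channel may choose its own threshold from a compact interval of positive values. This last obstruction is stronger than the failure of universality at a constant threshold. For binary symmetric channels (BSC's), the latter failure disappears when the threshold is suitably adapted.

Section 2 fixes the notation and recalls Forney's exponents, and Section 3 states the problem. The decoder with $L+1$ parameters is derived in Section 4. Section 5 contains the upper and lower bounds on the number of decoders, whose proofs are in the appendices. The BSC is treated in Section 6, and Section 7 lists what remains open.

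\section{Notation and Preliminaries}

The input and output alphabets are $\calX=\{1,\ldots,K\}$ and $\calY=\{1,\ldots,L\}$, with $K,L\ge2$. Vectors of length $n$ are written in bold face, and $\hat P_{\by}$ and $\hat P_{\bx\by}$ denote empirical distributions (types). Entropies and divergences are in nats, and $\|\cdot\|$ is the Euclidean norm. A DMC is a matrix $\{P_\theta(y|x)\}$, whose index $\theta$ ranges over a class $\Theta$. We call it {\it positive} if all of its entries are positive. Its {\it column} $y$ is the function $x\mapsto P_\theta(y|x)$.

Let $Q$ be the uniform distribution on $\calX$. For a joint distribution $V$ on $\calX\times\calY$, with output marginal $V_Y$, define
\[
I(V)=\ln K-H_V(X|Y),\qquad \ell_\theta(V)=\sum_{x,y}V(x,y)\ln P_\theta(y|x),
\]
\begin{equation}
\label{D}
D_\theta(V)=D(V\|Q\times P_\theta)=I(V)-H(V_Y)-\ell_\theta(V).
\end{equation}
Thus $I(V)$ is the mutual information when the input marginal is uniform.

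The rate $R\in(0,\ln K)$ is fixed throughout. A code $\calC$ has $M=\lceil e^{nR}\rceil$ equiprobable codewords $\bx_1,\ldots,\bx_M$, drawn independently and uniformly from $\calX^n$. We use two facts from the method of types \cite{CK}. The transmitted codeword and the output have joint type $V$ with probability at most $e^{-nD_\theta(V)}$. Given $\by$ of type $V_Y$, an independent codeword has joint type $V$ with $\by$ with probability between $(n+1)^{-KL}e^{-nI(V)}$ and $e^{-nI(V)}$.

A {\it decoder} assigns to every $n$ and $\calC$ disjoint regions $\calR_1,\ldots,\calR_M\subseteq\calY^n$, and it erases outside their union. The event $\calE_1$ that the correct message is not delivered, and the event $\calE_2$ that a wrong one is delivered, have probabilities
\[
\frac1M\sum_m\sum_{\by\notin\calR_m}P_\theta(\by|\bx_m)
\qquad\mbox{and}\qquad
\frac1M\sum_m\sum_{\by\in\calR_m}\sum_{m'\ne m}P_\theta(\by|\bx_{m'}).
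\]
With a bar denoting the ensemble average, the exponents of the decoder are
\[
\hat E_i(\theta)=\liminf_{n\to\infty}\,-\frac1n\ln\overline{\Pr}_\theta\{\calE_i\},\qquad i=1,2.
\]

For $T>0$, Forney's decoder delivers $m$ if $P_\theta(\by|\bx_m)\ge e^{nT}\sum_{m'\ne m}P_\theta(\by|\bx_{m'})$. Put
\[
Z_y(t)=\frac1K\sum_xP_\theta^t(y|x),\qquad
E_0(s,\rho)=-\ln\sum_yZ_y(1-s)Z_y^\rho(s/\rho),
\]
\begin{equation}
\label{E1}
G(s,\rho)=E_0(s,\rho)-\rho R-sT,\qquad E_1(R,T,\theta)=\sup_{0<s<\rho\le1}G(s,\rho).
\end{equation}
Forney \cite{Forney} proved that his decoder has $\hat E_1(\theta)\ge E_1(R,T,\theta)$ and $\hat E_2(\theta)\ge E_1(R,T,\theta)+T$. See \cite{SM}, \cite{TZ} for the exact exponents of this decoder, and the end of Section 4 for the optimality of this pair.

By (\ref{E1}), $E_1$ is non--increasing in $T$ and lower semicontinuous in the transition matrix. Also, $0\le E_1\le\ln K$. The first inequality follows by letting $\rho=2s\to0$, and the second from $Z_y^\rho(s/\rho)\ge K^{-\rho}\max_xP_\theta^s(y|x)$.

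\section{Partially Known Channel -- Problem Description}

We say that a decoder is {\it $\epsilon$--good for $(\theta,T)$} if
\[
\hat E_1(\theta)\ge E_1(R,T,\theta)-\epsilon
\quad\mbox{and}\quad
\hat E_2(\theta)\ge E_1(R,T,\theta)+T-\epsilon .
\]
In the language of \cite{MF}, the Lagrangian $\overline{\Pr}\{\calE_2\}+e^{-nT}\overline{\Pr}\{\calE_1\}$ loses at most $\epsilon$ in its exponent. Since $E_1$ is non--increasing in $T$, for every $t\ge0$,
\begin{equation}
\label{shift}
\epsilon\mbox{--good for }(\theta,T)\ \Longrightarrow\ (\epsilon+t)\mbox{--good for }(\theta,T+t).
\end{equation}

Let $N(\epsilon,T)$ be the smallest size of a set of decoders that contains an $\epsilon$--good decoder for $(\theta,T)$, for every $\theta\in\Theta$. A receiver that stores this set needs only to be told which member to use. Conversely, $B$ bits about $\theta$ can select among at most $2^B$ decoders. The number of bits needed is thus $\lceil\log_2N(\epsilon,T)\rceil$. These bits are supplied once, and they do not depend on $n$. Nothing is assumed about the structure of the decoders, so they are free to estimate the channel from $\by$ and the codebook.

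To cover the channel--dependent thresholds of \cite[Section 5]{MF}, we define $N(\epsilon,[T_1,T_2])$ in the same way, except that each $\theta$ needs an $\epsilon$--good decoder for $(\theta,T_\theta)$ only for {\it some} $T_\theta\in[T_1,T_2]$. No regularity is required of the function $T_\theta$.

The reason that one decoder may not be enough is that the same observation may have to be accepted for one channel and rejected for another. The next lemma expresses this. It is the standard Neyman--Pearson argument, which also lies behind \cite{Forney} and \cite{HWM}.

\begin{lemma}
\label{conflict}
Let $P_\theta$ and $P_{\theta'}$ be positive, and let $V$ and $V'$ satisfy $V_Y=V'_Y$ and $I(V')\ge R$. Then every decoder satisfies at least one of the inequalities
\[
\hat E_1(\theta)\le D_\theta(V)+I(V')-R,\qquad
\hat E_2(\theta')\le D_{\theta'}(V')+I(V)-R .
\]
\end{lemma}

\noindent{\it Proof.}
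Take joint types $V_n\to V$ and $V'_n\to V'$ with a common output marginal. Give the triple $(\calC,m,\by)$ the weight $\Pr\{\calC\}/M$. Consider the triples for which $(\bx_m,\by)$ has type $V_n$, and $(\bx_{m'},\by)$ has type $V'_n$ for some $m'\ne m$. A union of independent events has probability at least half the minimum of $1$ and the sum of their probabilities. The total weight of these triples is therefore at least
\[
W_n=\exp\{n[H(V_Y)-I(V)-I(V')+R-o(1)]\}.
\]
A triple with $\by\notin\calR_m$ contributes its weight times $e^{n\ell_\theta(V_n)}$ to $\overline{\Pr}_\theta\{\calE_1\}$. A triple with $\by\in\calR_m$ contributes at least its weight times $e^{n\ell_{\theta'}(V'_n)}$ to $\overline{\Pr}_{\theta'}\{\calE_2\}$. One of the two kinds has weight at least $W_n/2$ for infinitely many $n$, and (\ref{D}) gives the claim. \eop

\section{Derivation of a Decoder With $L+1$ Parameters}

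Define the scores
\[
u_m=I(\hat P_{\bx_m\by}),\qquad v_m=\max\Big\{R,\ \max_{m'\ne m}u_{m'}\Big\},
\]
which do not involve the channel. For a real function $\phi(P,u)$ of an output distribution and a score, let $\calR[\phi]$ be the decoder that delivers $m$ if
\begin{equation}
\label{rule}
v_m<\min\{u_m,\ \phi(\hat P_{\by},u_m)\},
\end{equation}
and erases if there is no such $m$. At most one message satisfies $v_m<u_m$. The decoders of \cite{CK} and \cite{Moulin} are essentially of this form, with $\phi$ independent of $P$, and the following lemma is proved by their method.

\begin{lemma}
\label{score}
The decoder $\calR[\phi]$ has the following properties.
\begin{enumerate}
\item[(a)] Suppose that $v<\min\{I(V),\phi(V_Y,I(V))\}$ for all $V$ and $v\in[R,\ln K]$ with $D_\theta(V)+v-R<E$. Then $\hat E_1(\theta)\ge E$.
\item[(b)] Suppose that $D_\theta(V)+u-R\ge E$ for all $V$ and $u\in[0,\ln K]$ with $\max\{R,I(V)\}<\phi(V_Y,u)$. Then $\hat E_2(\theta)\ge E$.
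\end{enumerate}
\end{lemma}

\noindent{\it Proof.}
Let message 1 be sent, let $V$ be the type of $(\bx_1,\by)$, and put $t=R+E-D_\theta(V)$. In case (a), $\calE_1$ implies $v_1\ge t$. Hence either $D_\theta(V)\ge E$, or $u_m\ge t$ for some $m\ne1$. In case (b), if $m\ne1$ is delivered, then $\max\{R,I(V)\}\le v_m<\phi(V_Y,u_m)$, and again $u_m\ge t$. Given $(\bx_1,\by)$, the probability that some $m\neq1$ has $u_m\ge t$ is at most $(n+1)^{KL}e^{n(R-t)}$. In both cases, each of the polynomially many types $V$ thus contributes at most $(n+1)^{KL}e^{-nE}$. \eop

We now choose $\phi$. For a positive channel and $0<s<\rho\le1$, write
\[
\alpha=\frac s\rho,\qquad\beta=1-s,\qquad\mu=\frac\alpha\beta,\qquad
\kappa(y)=\frac{\ln Z_y(\beta)}\beta-\frac{\ln Z_y(\alpha)}\alpha,
\]
and define the affine function
\begin{equation}
\label{h}
h(P,u)=\mu u+\sum_yP(y)c(y),\qquad c(y)=\alpha[\kappa(y)-T].
\end{equation}
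We also need the tilted distributions
\[
Q_t(x|y)=\frac{P_\theta^t(y|x)}{KZ_y(t)},\qquad
P^*(y)=e^{E_0(s,\rho)}Z_y(\beta)Z_y^\rho(\alpha),
\]
the joint distributions $V_1=P^*\times Q_\beta$ and $V_2=P^*\times Q_\alpha$, and their scores $u^*=I(V_1)$ and $v^*=I(V_2)$.

\begin{theorem}
\label{exact}
Let $P_\theta$ be positive, $T>0$ and $E_1(R,T,\theta)>0$. Then the supremum in (\ref{E1}) is attained at a point $(s,\rho)$ with $\mu<1$, and for this point:
\begin{enumerate}
\item The decoder $\calR[h]$ is $0$--good for $(\theta,T)$.
\item More generally, for $\epsilon\ge0$, the decoder $\calR[\phi]$ is $\epsilon$--good for $(\theta,T)$ if $\phi\le h$ and, for every $V$,
\[
\phi(V_Y,I(V))\ge h(V_Y,I(V))-D(V\|V_1)-\epsilon .
\]
\end{enumerate}
\end{theorem}

\noindent{\it Comment:}
The decoder $\calR[h]$ releases the message with the highest score if this score exceeds $v_m$ and
\[
\mu u_m+\frac1n\sum_{i=1}^nc(y_i)>v_m .
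\]
The channel and the threshold enter only through $\mu,c(1),\ldots,c(L)$. The excluded case $E_1(R,T,\theta)=0$ is trivial, since the decoder that always erases is then $0$--good.

\medskip\noindent{\it Proof.}
We first derive two identities, which hold for every $0<s<\rho\le1$. For $t>0$ and any $V$, with $P=V_Y$, let
\[
\Delta_t(V)=D(P\|P^*)+\frac1tD(V\|P\times Q_t)\ge0 .
\]
From the definitions,
\begin{align}
D(V\|P\times Q_t)&=I(V)-t\ell_\theta(V)+\sum_yP(y)\ln Z_y(t),\label{tilt}\\
D(P\|P^*)&=-H(P)-E_0-\sum_yP(y)[\ln Z_y(\beta)+\rho\ln Z_y(\alpha)].\nonumber
\end{align}
Use these to eliminate $\ell_\theta(V)$ and $H(P)$ from (\ref{D}), once with $t=\beta$ and once with $t=\alpha$. This gives
\begin{align*}
D_\theta(V)&=E_0+\Delta_\beta(V)-\frac s\beta I(V)-s\sum_yP(y)\kappa(y)\\
&=E_0+\Delta_\alpha(V)-\frac{1-\alpha}\alpha I(V)+\beta\sum_yP(y)\kappa(y).
\end{align*}
Since $1/\mu=(1-\alpha)/\alpha+1-\rho$, it follows that for all real $u$ and $v$,
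\begin{align}
D_\theta(V)+v-R&=G+\Delta_\beta(V)+(1-\rho)(v-R)-\rho\,[h(P,I(V))-v],\label{id1}\\
D_\theta(V)+u-R&=G+T+\Delta_\alpha(V)+(1-\rho)(v-R)\nonumber\\
&\qquad+\frac{1-\alpha}\alpha[v-I(V)]+\frac1\mu[h(P,u)-v].\label{id2}
\end{align}
Define also $\tau=\ell_\theta(V_1)-\ell_\theta(V_2)$. By (\ref{tilt}),
\begin{equation}
\label{tau}
\tau=\frac{u^*}\beta-\frac{v^*}\alpha+\sum_yP^*(y)\kappa(y),
\qquad h(P^*,u^*)-v^*=\alpha(\tau-T).
\end{equation}

Next we locate the maximizer. As a function of $(\alpha,\rho)$, $G$ is smooth on $[0,1]^2$, and $G\le0$ if $\alpha\rho=0$. Its maximum over the square is therefore attained with $\alpha,\rho>0$. In the variables $(s,\rho)$,
\[
\frac{\partial G}{\partial s}=\tau-T,\qquad\frac{\partial G}{\partial\rho}=v^*-R .
\]
Since $s$ may be decreased, $\tau\ge T>0$. As $\ell_\theta(P^*\times Q_t)$ is non--decreasing in $t$, this forces $\alpha<\beta$. Hence $\mu<1$ and $s<\rho$. Now $s$ may also be increased and $\rho$ may be decreased, so at the maximizer
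\begin{equation}
\label{kkt}
\tau=T,\qquad h(P^*,u^*)=v^*\ge R,\qquad(1-\rho)(v^*-R)=0 .
\end{equation}

It suffices to prove item 2, and we do so by checking the conditions of Lemma \ref{score}. Let $v\ge R$ and $D_\theta(V)+v-R<E_1-\epsilon$. Since $\Delta_\beta(V)\ge D(V\|V_1)$ and $\rho\le1$, eq.\ (\ref{id1}) gives
\[
h(P,I(V))-v>D(V\|V_1)+\epsilon\ge0,
\]
and so $v<\phi(P,I(V))$. If we had $I(V)\le v$, then (\ref{id2}) with $u=I(V)$ would give
\[
D_\theta(V)+v-R\ge D_\theta(V)+I(V)-R\ge E_1+T,
\]
a contradiction. Thus $v<I(V)$, and part (a) yields $\hat E_1(\theta)\ge E_1-\epsilon$.

Finally, let $v=\max\{R,I(V)\}$ and suppose that $v<\phi(P,u)\le h(P,u)$. Then every term after $G+T$ in (\ref{id2}) is non--negative, and part (b) yields $\hat E_2(\theta)\ge E_1+T$. \eop

By (\ref{id1}), (\ref{id2}) and (\ref{kkt}), we have $D_\theta(V_1)+v^*-R=E_1$ and $D_\theta(V_2)+u^*-R=E_1+T$. So, by Lemma \ref{conflict}, under the assumptions of Theorem \ref{exact} no decoder exceeds both of Forney's exponents on this ensemble.

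\section{The Number of Decoders}

In this section, $\Theta$ is the class of all DMC's from $\calX$ to $\calY$. Let
\[
A=1+\ln K,\qquad R_0=\ln\frac K{\lceil K/L\rceil}.
\]
If $K\le L$, or if $L$ divides $K$, then $R_0=\ln\min\{K,L\}$, which is the largest capacity in the class.

\begin{theorem}
\label{upper}
For every $R\in(0,\ln K)$ and $\epsilon\in(0,1]$, there is a set of at most
\[
\left(\frac{180\,LA^4}\epsilon\right)^{L/2+1}
\]
decoders that contains an $\epsilon$--good decoder for $(\theta,T)$, for every $\theta\in\Theta$ and every $T>0$.
\end{theorem}

\begin{theorem}
\label{lower}
Let $0<R<R_0$, $T>0$ and $0<T_1\le T_2<\infty$. There is a constant $C>0$, depending on these numbers and on $K$ and $L$, such that the following hold for all sufficiently small $\epsilon>0$.
\begin{enumerate}
\item If $K\ge4$ and $L\ge3$, then $N(\epsilon,T)\ge C\epsilon^{-(L/2+1)}$. Moreover, there is a continuous family of positive channels, indexed by a cube in $\reals^{L+1}$, no two of which have a common $0$--good decoder at threshold $T$.
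\item If $K\ge4$ and $L\ge3$, then $N(\epsilon,[T_1,T_2])\ge C\epsilon^{-L/2}$.
\item For all $K,L\ge2$, $N(\epsilon,T)\ge C\epsilon^{-(L/2-1)}$.
\end{enumerate}
\end{theorem}

The proofs are given in Appendices A and B. Several remarks are in order.

The exponent $L/2+1$ has a geometric meaning. Consider the space of triples $(P,u,v)$, which has dimension $L+1$. A channel marks one region of this space that must be accepted and another that must be rejected. By (\ref{id1}) and (\ref{id2}), these regions lie on opposite sides of the hyperplane $v=h(P,u)$, and they touch it at $(P^*,u^*,v^*)$. An $\epsilon$--good decoder has to reproduce the height of this hyperplane to within order $\epsilon$, and its $L$ slopes to within order $\sqrt\epsilon$. These two scales are familiar from the approximation of convex bodies \cite{Dudley}. The work in Theorem \ref{upper} is to make the curvature uniform over all channels. The work in Theorem \ref{lower} is to show that actual channels move the height and all the slopes independently, while $(P^*,u^*)$ and $T$ stay fixed.

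The $L+1$ parameters of Theorem \ref{exact} cannot be reduced under the conditions of item 1. A continuous statistic of the channel that determines a $0$--good decoder must be one--to--one on the cube of that item. By invariance of domain, it cannot take values in $\reals^L$.

The results can be restated in terms of the fraction $\xi$ of \cite{MF}, where the required exponents are $\xi E_1$ and $\xi E_1+T$. Restrict the class to the channels with $E_1(R,T,\theta)\ge\eta$. A decoder that is $(1-\xi)\eta$--good attains the fraction $\xi$, and one that attains the fraction $\xi$ is $(1-\xi)\ln K$--good. The proof of item 1 uses only channels whose exponents are bounded away from zero. Hence, under its conditions and for every sufficiently small $\eta>0$, the fraction $\xi$ costs
\[
\left(\frac L2+1\right)\log_2\frac1{1-\xi}+O(1)\quad\mbox{bits as }\xi\to1 .
\]
At $T=0$, by contrast, a single decoder attains $\xi=1$ \cite{MF}, \cite{HWM}.

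Lastly, the input alphabet hardly matters even in the constant term. For fixed $L$, its contribution to the number of bits in Theorem \ref{upper} grows only like $\log\log K$.

\section{Example -- the Binary Symmetric Channel}

This example shows that a channel--dependent threshold can really save $\log_2(1/\epsilon)$ bits. For BSC's that is the entire cost, in contrast with item 2 of Theorem \ref{lower}.

Let $\theta$ be the crossover probability, $\lambda(\theta)=\ln[(1-\theta)/\theta]$, and $h_2$ the binary entropy function. Define $q(u)\in[0,1/2]$ by $h_2(q(u))=\ln2-u$, and let $\delta=q(R)$. We consider $\theta\in(0,\delta]$, that is, capacities not below $R$. Put
\[
f_\theta(p,q)=D(p\|\theta)+h_2(\delta)-h_2(q),
\quad\mbox{so that}\quad
f_\theta(q,p)=f_\theta(p,q)+(q-p)\lambda(\theta).
\]
If $V$ and $V'$ are symmetric, with uniform marginals and crossover probabilities $p$ and $q\le\delta$, then the two bounds of Lemma \ref{conflict} are $f_\theta(p,q)$ and $f_{\theta'}(q,p)$. For a general $V$, Fano's inequality gives $V\{X\ne Y\}\ge q(I(V))$, and then (\ref{D}) gives
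\begin{equation}
\label{fano}
D_\theta(V)\ge D(q(I(V))\|\theta).
\end{equation}

For $d>0$, the {\it margin decoder} delivers $m$ if $q(v_m)-q(u_m)>d$. It is $\calR[\phi]$ with $\phi=\ln2-h_2(\min\{q(u)+d,1/2\})$. Distance margin rules are classical (see \cite{Barg}), and the following claim is close in spirit to \cite[Proposition 5.5]{Moulin}.

{\it The margin decoder is $0$--good for $(\theta,T_\theta)$, where $T_\theta=d\lambda(\theta)$, simultaneously for all $\theta\in(0,\delta]$.} To see this, let $E^\circ$ be the minimum of $f_\theta(p,q)$ over $p\in[0,1/2]$ and $q\in[0,\delta]$ with $q-p\le d$. Applying Lemma \ref{conflict} at the minimizer to Forney's decoder, we get $E_1(R,T_\theta,\theta)\le E^\circ$. By (\ref{fano}) and Lemma \ref{score}(a), the margin decoder has $\hat E_1(\theta)\ge E^\circ$. For part (b) of that lemma, we must bound $f_\theta(q,p)$ from below when $p+d<\min\{q,\delta\}$. Let $p'=\max\{p,\theta-d\}$. Then $p'+d\le\delta$, $D(q\|\theta)\ge D(p'+d\|\theta)$ and $h_2(p)\le h_2(p')$. Hence
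\[
f_\theta(q,p)\ge f_\theta(p'+d,p')=f_\theta(p',p'+d)+T_\theta\ge E^\circ+T_\theta,
\]
which proves the claim.

Now fix $T>0$. Let $p_\theta=\delta-T/\lambda(\theta)$, which has a negative derivative in $\theta$, and let $\bar\theta\in(0,\delta)$ solve $p_\theta=\theta$. {\it For $\Theta=[\theta_1,\delta]$ with $0<\theta_1<\bar\theta$, the number $N(\epsilon,T)$ is of the exact order $1/\epsilon$.} For the upper bound, round the margin $T/\lambda(\theta)$ down to a multiple of $\epsilon/\lambda(\theta_1)$, and use (\ref{shift}).

For the lower bound, take a closed interval $J\subset(\theta_1,\bar\theta)$ so close to $\bar\theta$ that $0<\lambda(\theta)-\lambda(p_\theta)\le\lambda(\delta)$ on $J$. The choice $\beta=\lambda(p_\theta)/\lambda(\theta)$, $\alpha=\lambda(\delta)/\lambda(\theta)$ is then feasible in (\ref{E1}). It makes $V_1$ and $V_2$ symmetric, with crossover probabilities $p_\theta$ and $\delta$. Thus $\tau=T$ and $v^*=R$, and (\ref{id1}) and (\ref{tau}) give $E_1(R,T,\theta)\ge G=D(p_\theta\|\theta)$.

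For $\theta<\theta'$ in $J$, apply Lemma \ref{conflict} with $p=(p_\theta+p_{\theta'})/2$ and $q=\delta$. Every decoder satisfies one of
\begin{align*}
\hat E_1(\theta)&\le E_1(R,T,\theta)-[D(p_\theta\|\theta)-D(p\|\theta)],\\
\hat E_2(\theta')&\le E_1(R,T,\theta')+T-[h_2(p)-h_2(p_{\theta'})].
\end{align*}
Since $\max J<\bar\theta<p_{\theta'}<p<p_\theta<\delta$, both brackets are at least a positive constant times $\theta'-\theta$. So one decoder is $\epsilon$--good only on a subset of $J$ of diameter $O(\epsilon)$, which gives the lower bound.

\section{Conclusion}

For the uniform ensemble, a positive DMC matters to an erasure decoder only through one height and $L$ slopes, and $(L/2+1)\log_2(1/\epsilon)+O(1)$ bits suffice for every DMC. We have shown that this count is exact for $K\ge4$, $L\ge3$, $T>0$ and $0<R<R_0$.

For $K\le3$ or $L=2$, we have only placed the coefficient between $L/2-1$ and $L/2+1$. We have also not shown that the order $\epsilon^{-L/2}$ is attainable with adapted thresholds. Finally, the converse concerns averages over the uniform ensemble. The corresponding counts for fixed composition codes and for optimized codes are left open.

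\section*{Appendix A -- Proof of Theorem \ref{upper}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

In both appendices, the pair $(P,u)$ is identified with the vector $w=(P(1),\ldots,P(L-1),u)\in\reals^L$. We write $w_V=(V_Y,I(V))$ and $w^*=(P^*,u^*)$. In these coordinates,
\begin{equation}
\label{grad}
\nabla h=\big(\alpha[\kappa(1)-\kappa(L)],\ldots,\alpha[\kappa(L-1)-\kappa(L)],\ \mu\big).
\end{equation}
We first treat positive channels with $E_1(R,T,\theta)>0$, and take $(s,\rho)$ as in Theorem \ref{exact}.

\medskip\noindent{\it Uniform curvature.}
We claim that, with $\gamma=1/(5A^2)$,
\begin{equation}
\label{curv}
D(V\|V_1)\ge\gamma\|w_V-w^*\|^2\qquad\mbox{for all }V .
\end{equation}
Write the conditional entropy in terms of $r_{xy}=\sqrt{V(x,y)}$, as $-\sum r_{xy}^2\ln V(x|y)$ with $V(x|y)=r_{xy}^2/\sum_{x'}r_{x'y}^2$. This formula defines a function on the non--negative part of the unit ball, which is a convex set. In the interior, its partial derivatives are $-2r_{xy}\ln V(x|y)$. Since $\ln^2$ is concave on $[e,\infty)$,
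\[
\sum_xV(x|y)\ln^2V(x|y)\le\sum_xV(x|y)\ln^2\frac e{V(x|y)}\le\ln^2(eK)=A^2 .
\]
The gradient therefore has norm at most $2A$, and
\[
|I(V)-u^*|^2\le4A^2\big\|\sqrt V-\sqrt{V_1}\big\|^2\le4A^2D(V\|V_1),
\]
where the last step is the standard bound on the Hellinger distance. By Pinsker's inequality, the other coordinates contribute at most $2D(V\|V_1)$. As $A^2>2$, (\ref{curv}) follows.

\medskip\noindent{\it The set of decoders.}
Let $\sigma=\sqrt{\gamma\epsilon/(2L)}$. We take the decoder that always erases, and all $\calR[\phi]$ with
\[
\phi(w)=b+a\cdot w-\frac\gamma2\|w\|^2,\qquad
a\in\big(\sigma\mathbb Z\cap[-A,A]\big)^L,\quad
b\in\frac\epsilon2\mathbb Z\cap[-2A^2,2A^2].
\]
Their number is at most
\[
1+\left(\frac{3A}\sigma\right)^L\frac{9A^2}\epsilon\le\left(\frac{90\,LA^4}\epsilon\right)^{L/2+1}.
\]

Since $\alpha<\beta$, the power mean inequality gives
\[
\frac{\ln Z_y(\alpha)}\alpha\le\frac{\ln Z_y(\beta)}\beta\le\ln\max_xP_\theta(y|x)\le\frac{\ln Z_y(\alpha)+\ln K}\alpha .
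\]
Hence $0\le\alpha\kappa(y)\le\ln K$. Together with $0<\mu<1$, this shows that all the coordinates of $a^*=\nabla h+\gamma w^*$ lie in $[-A,A]$. Round them towards zero to multiples of $\sigma$. The resulting vector $a$ satisfies $\|a-a^*\|^2\le\gamma\epsilon/2$.

Next choose $b\in(\epsilon/2)\mathbb Z$ so that $\phi(w^*)-h(w^*)\in[-3\epsilon/4,-\epsilon/4]$. By (\ref{kkt}), $h(w^*)=v^*\in[0,\ln K]$. The coordinates of $w^*$ are non--negative and sum to at most $A$. Thus $|b|\le A+A^2+1/10\le2A^2$, and this $\phi$ belongs to our set. Now,
\[
\phi(w)-h(w)=\phi(w^*)-h(w^*)+(a-a^*)\cdot(w-w^*)-\frac\gamma2\|w-w^*\|^2,
\]
and
\[
|(a-a^*)\cdot(w-w^*)|\le\frac\gamma2\|w-w^*\|^2+\frac{\|a-a^*\|^2}{2\gamma}\le\frac\gamma2\|w-w^*\|^2+\frac\epsilon4 .
\]
Therefore $h(w)-\gamma\|w-w^*\|^2-\epsilon\le\phi(w)\le h(w)$ for all $w$. By (\ref{curv}) and Theorem \ref{exact}, $\calR[\phi]$ is $\epsilon$--good for $(\theta,T)$. The decoder that always erases covers the case $E_1=0$, so the set serves all positive channels.

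\medskip\noindent{\it Channels with zeros.}
Build the set with $\epsilon/2$ in place of $\epsilon$, which gives the stated size. Given any $(\theta,T)$, let $P_{\theta'}=(1-\eta)P_\theta+\eta/L$. By lower semicontinuity, we can choose $\eta>0$ so that $E_1(R,T,\theta')\ge E_1(R,T,\theta)-\epsilon/4$ and $P_\theta\le e^{\epsilon/4}P_{\theta'}$ entrywise. The second inequality implies $\hat E_i(\theta)\ge\hat E_i(\theta')-\epsilon/4$ for every decoder. A decoder that is $(\epsilon/2)$--good for $(\theta',T)$ is thus $\epsilon$--good for $(\theta,T)$. \eop

\section*{Appendix B -- Proof of Theorem \ref{lower}}

Here $\theta$ is identified with its transition matrix. We consider points $z=(\theta,s)$, and attach to each of them the quantities of Section 4 with $\rho=1$, so that $\alpha=s$ and $\beta=1-s$. The number $\tau=\tau(z)$ does not depend on the threshold, and we define $G$ and $h$ at $z$ using the threshold $\tau(z)$. Then $h(w^*)=v^*$, by (\ref{tau}).

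Call $z$ {\it admissible} if $P_\theta$ is positive and has no constant column, $0<s<1/2$, and $v^*>R$. The admissible points form an open set, on which all of these quantities are smooth. The derivative $\partial\tau/\partial s=\partial^2E_0(s,1)/\partial s^2$ is minus the variance of $\ln[P_\theta(y|x)/P_\theta(y|x')]$ under $P^*(y)Q_\beta(x|y)Q_\alpha(x'|y)$, so it is negative. Also $\tau=0$ at $s=1/2$, so $\tau(z)>0$. By (\ref{E1}) and (\ref{id1}),
\[
E_1(R,\tau(z),\theta)\ge G=D_\theta(V_1)+v^*-R>0 .
\]

We say that a decoder {\it $\epsilon$--serves} $z$ if $\hat E_1(\theta)\ge G-\epsilon$ and $\hat E_2(\theta)\ge G+\tau-\epsilon$. This holds whenever the decoder is $\epsilon$--good for $(\theta,\tau(z))$. Finally, define
\[
\Phi(z)=(w^*,v^*,\nabla h)\in\reals^L\times\reals\times\reals^L .
\]

The proof uses three lemmas. The first says that, for a given $w^*$, one decoder can serve essentially only one value of $(v^*,\nabla h)$.

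\begin{lemma}
\label{rigid}
For every compact set $\calK$ of admissible points, there are $C_0,\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$, and suppose that one decoder $\epsilon$--serves two points $z,z'\in\calK$ that have the same $w^*$. Then
\[
|v^*(z)-v^*(z')|\le C_0\epsilon,\qquad\|\nabla h-\nabla h'\|\le C_0\sqrt\epsilon,
\]
where a prime marks the quantities attached to $z'$.
\end{lemma}

\noindent{\it Proof.}
The derivative of $I(P\times Q_t)$ with respect to $t$ is
\[
t\sum_yP(y)\,\mathrm{Var}_{Q_t(\cdot|y)}[\ln P_\theta(y|X)]>0 .
\]
Moreover, $\Delta_t$ is non--negative, and it is smooth near its zero $P^*\times Q_t$. By the implicit function theorem and compactness, there are $C_1,r_0>0$ such that, for all points of $\calK$ and all $r\le r_0$:
\begin{enumerate}
\item[(i)] If $\|(P,u)-(P^*,u^*)\|\le r$, then some $V=P\times Q_t$ has $I(V)=u$ and $\Delta_\beta(V)\le C_1r^2$.
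\item[(ii)] If $\|(P,v)-(P^*,v^*)\|\le r$, then $v>R$, and some $V=P\times Q_t$ has $I(V)=v$ and $\Delta_\alpha(V)\le C_1r^2$.
\end{enumerate}
Let $B=2+\max_{\calK}\|\nabla h\|$ and $C_2=2+C_1B^2$. Choose $\epsilon_0$ so that $B\sqrt{\epsilon_0}\le r_0$ and $C_2\sqrt{\epsilon_0}\le1$.

Take any $w=(P,u)$ with $\|w-w^*\|\le\sqrt\epsilon$, and set $v=h'(w)+C_2\epsilon$. Since $h'(w^*)=v^*(z')$, the point $(P,v)$ is within $B\sqrt\epsilon$ of $(P^*,v^*(z'))$. Let $V$ be given by (i) at $z$, and let $V'$ be given by (ii) at $z'$. By (\ref{id2}) and $\mu'<1$,
\[
D_{\theta'}(V')+u-R\le G'+\tau'+C_1B^2\epsilon-C_2\epsilon=G'+\tau'-2\epsilon<\hat E_2(\theta').
\]
This rules out the second alternative of Lemma \ref{conflict}. The first alternative and (\ref{id1}) then give
\[
G-\epsilon\le\hat E_1(\theta)\le D_\theta(V)+v-R\le G+C_1\epsilon-[h(w)-v].
\]
Thus $h(w)-h'(w)\le C_0\epsilon$, where $C_0=1+C_1+C_2$. Exchanging $z$ and $z'$, we find that the affine function $h-h'$ is at most $C_0\epsilon$ in absolute value on the ball of radius $\sqrt\epsilon$ around $w^*$. Both claims follow. \eop

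The second lemma gives conditions under which the coordinates of $\Phi$ and the threshold can be moved independently. The {\it graph} of a channel has vertex set $\calX$, and it joins $x$ and $x'$ if $P_\theta(y|x)=P_\theta(y|x')$ for some $y$.

\begin{lemma}
\label{rank}
Let $z$ be admissible, and consider the differential at $z$ of the map $(\Phi,\tau)$ into $\reals^{2L+2}$.
\begin{enumerate}
\item[(a)] If the graph is connected and some column takes at least four distinct values, its rank is $2L+2$.
\item[(b)] If the graph is connected, or if $K=2$, its rank is at least $2L-1$.
\end{enumerate}
\end{lemma}

\noindent{\it Proof.}
By (\ref{grad}), $\nabla h$ determines $s$ and the differences of $\kappa$. By (\ref{tau}), $\tau$ then determines the mean of $\kappa$ under $P^*$. So $(\Phi,\tau)$ and $(P^*,u^*,v^*,\kappa,s)$ are related by a smooth change of coordinates. The deficiency in rank therefore equals that of the map $\theta\mapsto(P^*,u^*,v^*,\kappa)$ at fixed $s$. This is the dimension of the space of {\it relations}, by which we mean coefficient vectors $(\pi,\nu,t_1,t_2)$, with $\pi(L)=0$, such that
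\[
\omega=\sum_y\pi(y)\,dP^*(y)+\sum_y\nu(y)\,d\kappa(y)+t_1\,du^*+t_2\,dv^*
\]
vanishes on the tangent space to the stochastic matrices at $P_\theta$.

Put $r_{xy}=\ln P_\theta(y|x)$. The defining formulas extend $P^*,u^*,v^*$ and $\kappa$ to all real matrices $\{r_{xy}\}$. The constraints are $\sum_ye^{r_{xy}}=1$ for each $x$, so a relation has unique multipliers $g(x)$ with
\[
\omega(\partial/\partial r_{xy})=g(x)e^{r_{xy}}\qquad\mbox{for all }x,y .
\]
Adding the same constant to all $r_{xy}$ changes none of the four quantities. Hence $\sum_xg(x)=0$.

We claim that a relation is determined by $(g,t_1,t_2)$. Suppose that all of these vanish. Then $\sum_y\pi(y)dP^*(y)+\sum_y\nu(y)d\kappa(y)$ vanishes in every direction. Adding a constant to column $y$ of $\{r_{xy}\}$ leaves $\kappa$ unchanged, and it rescales the unnormalized weight $Z_y(\beta)Z_y(\alpha)$ of $y$. This direction gives
\[
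P^*(y)\Big[\pi(y)-\sum_{y'}P^*(y')\pi(y')\Big]=0 .
\]
So $\pi$ is constant, and hence zero. Next, $\partial\kappa(y)/\partial r_{xy}=Q_\beta(x|y)-Q_\alpha(x|y)$. This is non--zero for some $x$, because column $y$ is not constant. So $\nu=0$, and the claim is proved.

We now compute $\omega$. The quantities $P^*$ and $\kappa$ are functions of the numbers $Z_y(\alpha)$ and $Z_y(\beta)$. The scores $u^*$ and $v^*$ involve, in addition, the entropies of $Q_\beta(\cdot|y)$ and of $Q_\alpha(\cdot|y)$, respectively. We have
\[
\frac{\partial\ln Z_y(t)}{\partial r_{xy}}=tQ_t(x|y),\qquad
\frac{\partial H(Q_t(\cdot|y))}{\partial r_{xy}}=-t^2Q_t(x|y)\Big[r_{xy}-\sum_{x'}Q_t(x'|y)r_{x'y}\Big],
\]
and $Q_t(x|y)=e^{tr_{xy}}/(KZ_y(t))$. Consequently,
\[
g(x)e^{r_{xy}}=F_y(r_{xy}),\qquad
F_y(r)=(a_y+t_1b_yr)e^{\beta r}+(a'_y+t_2b'_yr)e^{\alpha r},
\]
where the coefficients do not depend on $x$, and
\[
b_y=\frac{\beta^2P^*(y)}{KZ_y(\beta)}>0,\qquad b'_y=\frac{\alpha^2P^*(y)}{KZ_y(\alpha)}>0 .
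\]
In particular, $g(x)=g(x')$ whenever $x$ and $x'$ are joined.

If the graph is connected, then $g$ is constant, and hence zero. If $K=2$, then $g$ lies in a space of dimension one. In either case the relations have dimension at most three, which proves (b).

In case (a), $g=0$, so some $F_y$ has four distinct real zeros. By Rolle's theorem, the second derivative of $e^{-\alpha r}F_y(r)$ has two zeros. This derivative is $e^{(\beta-\alpha)r}$ times a polynomial of degree at most one, so it vanishes identically. This forces $a_y=t_1=0$, and then also $a'_y=t_2=0$. By the claim, there is no non--zero relation. \eop

The third lemma supplies a suitable channel for all the rates and thresholds in the theorem.

\begin{lemma}
\label{exist}
Let $0<R<R_0$ and $0<T_1\le T_2$. There are a channel $\theta_0$ and numbers $s_1<s_2$ such that $(\theta_0,s)$ is admissible for all $s\in[s_1,s_2]$, and
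\[
\tau(\theta_0,s_1)>T_2+1,\qquad\tau(\theta_0,s_2)<T_1 .
\]
If $\min\{K,L\}\ge3$, the graph of $\theta_0$ is connected. If in addition $K\ge4$, one of its columns takes at least four distinct values.
\end{lemma}

\noindent{\it Proof.}
Let $j=\min\{K,L\}$. Split $\calX$ into blocks $\calX_1,\ldots,\calX_j$ whose sizes differ by at most one, with $\calX_1$ of the smallest size. Each block has at most $\lceil K/L\rceil$ letters. Split $\calY$ into non--empty blocks $\calY_1,\ldots,\calY_j$, with $1\in\calY_1$. Call $(x,y)$ {\it matched} if it lies in some $\calX_i\times\calY_i$. For unmatched pairs, set
\[
P_{\theta_0}(y|x)=\eta\quad\mbox{if }y\ne1,\qquad P_{\theta_0}(1|x)=x\eta,
\]
and divide the rest of each row equally among its matched outputs. For small $\eta$, the matched entries are at least $1/(2L)$, and the unmatched ones lie in $[\eta,K\eta]$. Every column has entries of both kinds.

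If $j\ge3$, a column in $\calY_2$ is constant off $\calX_2$, and a column in $\calY_3$ is constant off $\calX_3$. These two complements cover $\calX$ and share $\calX_1$, so the graph is connected. If also $K\ge4$, column 1 has $K-|\calX_1|\ge3$ distinct unmatched entries, as well as a larger matched one.

Fix $\zeta\in(0,1)$, and define $s_1$ by $\eta^{s_1}=\zeta$. For small $\eta$, we have $0<s_1<1/2$. For $s\in[s_1,1/2]$ and an unmatched pair,
\[
Q_s(x|y)\le(2KL\eta)^s\le\sqrt{2KL}\,\zeta .
\]
Thus all but $O(\zeta)$ of the mass of $Q_s(\cdot|y)$ lies on one block. Since $R<R_0$ and entropy is uniformly continuous, we can fix $\zeta$ so that $v^*>R$ for all such $s$ and all small $\eta$.

Now let $\eta\to0$, with $s=s_1$. Every unmatched pair has $Q_{s_1}(x|y)\ge\zeta/K$, so
\[
\ell_{\theta_0}(V_2)\le\frac\zeta K\ln(K\eta)\to-\infty .
\]
On the other hand, $\beta\ge1/2$ gives $Q_\beta(x|y)\le\sqrt{2LP_{\theta_0}(y|x)}$, so $\ell_{\theta_0}(V_1)$ stays bounded. Hence $\tau(\theta_0,s_1)>T_2+1$ for small $\eta$. Fix such an $\eta$, and take $s_2<1/2$ close enough to $1/2$, where $\tau$ vanishes. \eop

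\noindent{\it Proof of item 1.}
Apply Lemma \ref{exist} with $T_1=T_2=T$, and choose $z_0=(\theta_0,s_0)$ with $\tau(z_0)=T$. By Lemma \ref{rank}(a), the map $(\Phi,\tau)$ has a smooth right inverse near its value at $z_0$. Hold $w^*=w^*(z_0)$ and $\tau=T$ fixed, and let $(v^*,\nabla h)$ range over a small closed cube in $\reals^{L+1}$. This gives a compact family $\calK$ of admissible points, to which we apply Lemma \ref{rigid}.

In the cube, take a grid with spacing $2C_0\epsilon$ in $v^*$ and $2C_0\sqrt\epsilon$ in each coordinate of $\nabla h$. It has at least $C\epsilon^{-(L/2+1)}$ points. By Lemma \ref{rigid}, no decoder is $\epsilon$--good at threshold $T$ for the channels of two of these points. A $0$--good decoder is $\epsilon$--good for every $\epsilon>0$, so no two distinct points of the cube share one.

\medskip\noindent{\it Proof of item 2.}
Take $\theta_0,s_1,s_2$ from Lemma \ref{exist}. Let $U$ be a small closed ball of channels around $\theta_0$, and let $\calK=U\times[s_1,s_2]$. If $U$ is small enough, then $\calK$ is admissible, and the two inequalities of that lemma hold throughout $U$. By Lemma \ref{rank}(a), we may also assume that $\Phi$ is a submersion near $\calK$.

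Suppose that $N$ decoders are as in the definition of $N(\epsilon,[T_1,T_2])$. Let $S_i$ be the set of points of $\calK$ that are $2\epsilon$--served by the $i$th decoder. Between two positive channels, the exponents of a fixed decoder change by at most $\max_{x,y}|\ln[P_\theta(y|x)/P_{\theta'}(y|x)]|$. Hence $S_i$ is compact.

By Lemma \ref{rigid}, each section of $\Phi(S_i)$ at a fixed $w^*$ has volume $O(\epsilon^{1+L/2})$. By Fubini's theorem, so does $\Phi(S_i)$. We can cover $\calK$ by finitely many charts in which $\Phi$ is a coordinate projection. It follows that $\mathrm{vol}(S_i)=O(\epsilon^{1+L/2})$, with a constant that depends only on $\calK$.

On the other hand, by (\ref{shift}), the union of the sets $S_i$ contains every $(\theta,s)\in\calK$ with $\tau(\theta,s)\in[T_\theta,T_\theta+\epsilon]$. For each $\theta\in U$, the function $\tau(\theta,\cdot)$ covers this interval, and it is Lipschitz uniformly in $\theta$. So the section of the union at each $\theta\in U$ has length at least a constant times $\epsilon$. Comparing volumes gives $N\ge C\epsilon^{-L/2}$.

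\medskip\noindent{\it Proof of item 3.}
The claim is trivial for $L=2$, so let $L\ge3$. Choose $z_0$ as in item 1. Lemma \ref{rank}(b) applies there, since either $K=2$ or the graph is connected. As $\partial\tau/\partial s\ne0$, the set $\Sigma=\{\tau=T\}$ is a smooth hypersurface near $z_0$. On it, $\Phi$ has rank at least $2L-2$ near $z_0$.

Pass to a nearby point of $\Sigma$ where the rank of $w^*|_\Sigma$ is locally maximal, and hence locally constant. This rank is at most $L$. By the constant rank theorem, the level set of $w^*|_\Sigma$ through that point is locally a manifold, and $(v^*,\nabla h)$ has rank at least $L-2$ on it. So the image under $(v^*,\nabla h)$ of a compact piece of this level set contains a submanifold of dimension $L-2$. Such a submanifold contains at least $C\epsilon^{-(L-2)/2}$ points at mutual distances greater than $2C_0\sqrt\epsilon$. By Lemma \ref{rigid}, no two of the corresponding channels share an $\epsilon$--good decoder. \eop

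\end{document}
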